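\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Proof of the $\epsilon$-Nash Theorem for the Bayesian Interference Game, with a Corrected Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two selfish wireless systems that share a band, and do not know each other's channel gains, must each decide between frequency division multiplexing (FDM) and full spread (FS). Noam, Leshem and Messer showed that, for independent and continuously distributed gains, every solution of a pair of scalar equations yields an $\epsilon$-Nash equilibrium of this game at high transmit power. Their proof rests on a long asymptotic analysis of the best response.

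This paper gives a short proof under the same hypotheses. One termwise comparison and one use of concavity place the boundary of the exact best response between two parallel lines. It follows that $\epsilon$ is at most the probability of an explicit strip, at every power. The original theorem also states a rate of decay for $\epsilon$, whose first term is the inverse square of the power. We show that this rate is false, even in Rayleigh fading. We prove it with the inverse first power instead, provided that each user has a gain with bounded density, or has densities whose only singularity is a power law at the origin. An example shows that the original regularity assumption does not suffice for the corrected rate.
\end{abstract}

\section{Introduction}

Wireless systems in an unlicensed band have no common authority, so a rule for sharing the band is useful only if no system gains much by breaking it. This leads to the study of Nash equilibrium (NE) points and of $\epsilon$-near NE points, where a deviation is worth at most $\epsilon$.

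When all channel gains are known to all users, full spread (FS) of the power is a NE of the flat fading interference channel, and it can be inefficient \cite{EPT}. Adlakha, Johari and Goldsmith \cite{AJG} considered users who know only the gains at their own receivers. For statistically identical users who either occupy one subband or spread, they found that FS is the only symmetric pure equilibrium.

Noam, Leshem and Messer \cite{NLM} let the users agree beforehand on disjoint subbands for frequency division multiplexing (FDM), and allowed their channel statistics to differ. They called the resulting model the Bayesian interference game (BIG). Their main result \cite[Theorem 4]{NLM} makes two assertions.\footnote{Statements and numbering are those of the arXiv version of \cite{NLM}. We have not compared it with the journal version.} The first is that an explicit strategy profile is an $\epsilon$-near NE point once the power $\bar p$ is large. The second is a rate at which $\epsilon$ tends to zero. Later papers by the same authors treat uniqueness in Rayleigh fading \cite{Rayleigh} and estimation errors \cite{Robust}. We know of no proof of the theorem other than the original one.

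That proof has two steps, and we keep this plan. The first step shows that the best response rarely disagrees with a threshold test on the interference-to-signal ratio. The second converts this into a payoff bound, using the fact that payoffs are affine in the opponent's probability of choosing FDM. Nearly all the work in \cite{NLM} lies in the first step. It splits the plane into four regions that move with the power, subdivides near the threshold, expands the payoff difference in several Taylor series and passes to the limit in the resulting integrals.

We replace this analysis by two elementary inequalities, which show that the two rules can disagree only in a strip of fixed width (Lemma~\ref{lem:strip}). The first assertion follows in its full generality, together with a bound valid at every power. No result of \cite{NLM} is used.

We do not prove the second assertion as printed, because it is false. Its first term is $\sigma_N^2/\bar p^{2}$, where $\sigma_N^2$ is the noise variance, whereas the estimate pursued in \cite[Appendix B]{NLM} has $\sigma_N^2/\bar p$. We prove the version with $\sigma_N^2/\bar p$ for densities that are bounded or have a power law singularity at the origin (Assumption~\ref{as:new}). Proposition~\ref{prop:false} shows that neither the printed exponent nor the original regularity assumption can be restored.

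Section~\ref{sec:model} recalls the game, and Section~\ref{sec:br} states two lemmas on the best response. Section~\ref{sec:ne} contains the main theorem and the discussion of its rate. Section~\ref{sec:fading} specializes to standard fading laws. The whole proof of the theorem is in Appendices~\ref{app:loss}--\ref{app:main}; the remaining appendices concern only the printed rate.

\section{Problem Formulation}
\label{sec:model}

\subsection{Notation and Definitions}

There are two players, and $j$ always denotes the opponent of $i$. Player $i$ has direct gain $|H_{ii}|^2$ and interfering gain $|H_{ij}|^2$. As in \cite{NLM}, the four gains are positive and independent. We write $F_{ik}$ for the distribution function of $|H_{ik}|^2$, and $f_{ik}$ for its density when there is one. Put
\[
\eta=\frac{\sigma_N^2}{\bar p},\qquad X_i=\frac{|H_{ii}|^2}{\eta},\qquad Y_i=\frac{|H_{ij}|^2}{\eta},\qquad Z_i=\frac{Y_i}{X_i}.
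\]
Thus $X_i$, $Y_i$ and $Z_i$ are the signal-to-noise, interference-to-noise and interference-to-signal ratios (SNR, INR and ISR). The means of $X_i$ and $Y_i$ are $\overline{SNR}_i$ and $\overline{INR}_i$.

In all limits $\bar p\to\infty$, while $\sigma_N^2$ and the laws of the gains stay fixed. High power is then the same as high average SNR, and the law of $Z_i$ does not change. Constants in $O(\cdot)$ do not depend on $\bar p$. Logarithms are to base $2$.

Two regularity conditions appear, both only in connection with rates. The first is that of \cite{NLM}, and the second is the one we use.

\begin{assumption}
\label{as:old}
Each gain has finite nonzero moments and a density that is finite at every $h>0$.
\end{assumption}

\begin{assumption}
\label{as:new}
For each player $i$, one of the following holds.
\begin{itemize}
\item[(i)] At least one of $f_{ii}$, $f_{ij}$ is bounded.
\item[(ii)] For $k=1,2$, the density $f_{ik}$ is bounded outside every neighborhood of $0$, and $f_{ik}(h)=h^{m_{ik}-1+o(1)}$ as $h\to0$ for some $m_{ik}>0$.
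\end{itemize}
\end{assumption}

\subsection{The Bayesian Interference Game (BIG)}

Player $i$ observes $(X_i,Y_i)=(x,y)$ and selects FDM or FS. A strategy is a measurable rule for this selection. The payoffs are the rates in Table~\ref{tab:payoff}, which is taken from \cite{NLM}.

\begin{table}[ht]
\centering
\caption{Payoff of a player with SNR $x$ and INR $y$}
\label{tab:payoff}
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|}
\hline
 & opponent uses FDM & opponent uses FS\\
\hline
FDM & $\frac12\log(1+x)$ & $\frac12\log\left(1+\frac{x}{1+y/2}\right)$\\
\hline
FS & $\frac12\log\left(1+\frac x2\right)+\frac12\log\left(1+\frac{x/2}{1+y}\right)$ & $\log\left(1+\frac{x/2}{1+y/2}\right)$\\
\hline
\end{tabular}
\end{table}

Suppose the opponent's strategy selects FDM with probability $a$. By independence, the conditional expected payoff of an action is the average of its row with weights $a$ and $1-a$.

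\begin{definition}
A player's \emph{loss} at $(x,y)$ is the larger of the two conditional expected payoffs minus that of the action taken. A strategy profile is an \emph{$\epsilon$-near NE point} if each player's loss is at most $\epsilon$ at every possible observation.
\end{definition}

\section{Best Response and Approximate Best Response}
\label{sec:br}

\subsection{Best Response Function}

Let $e(x,y,a)$ be the conditional expected payoff of FDM minus that of FS. Subtracting the rows of Table~\ref{tab:payoff} gives
\begin{equation}
\label{eq:e}
2e(x,y,a)=aA-(1-a)B,
\end{equation}
where
\begin{align}
A&=\log\left(1+\frac{x}{x+2}\right)+\log\left(1-\frac{x}{x+2y+2}\right),\label{eq:A}\\
B&=-\log\left(1-\frac{x^2}{(x+y+2)^2}\right).\label{eq:B}
\end{align}

\begin{definition}
The \emph{best response} $\check S(x,y,a)$ is FDM if $e(x,y,a)>0$ and FS otherwise.
\end{definition}

Since $B>0$ and $2^A-1=\frac{x(2y-x)}{(x+2)(x+2y+2)}$, we have
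\begin{equation}
\label{eq:half}
e(x,y,a)>0\quad\Longrightarrow\quad A>0\quad\Longleftrightarrow\quad y>x/2.
\end{equation}
The definition in \cite{NLM} also requires $y>x/2$ for FDM, so by \eqref{eq:half} the two definitions agree. The first lemma bounds the cost of responding to a wrong value of $a$.

\begin{lemma}
\label{lem:loss}
Let $a,b\in[0,1]$. If a player uses $\check S(\cdot,\cdot,a)$ and the opponent selects FDM with probability $b$, then the player's loss is at most $|a-b|$ at every $(x,y)$.
\end{lemma}
\noindent\emph{Proof:} see Appendix~\ref{app:loss}.

\subsection{Approximate Best Response}

For $z>0$ let $r(a,z)=\lim_{x\to\infty}e(x,zx,a)$. By \eqref{eq:e}--\eqref{eq:B},\footnote{The expanded formulas for $e$ and $r$ in \cite[eqs.~(9), (11)]{NLM} contain misprints. In (11), for instance, the term in $a$ has the wrong sign, which leaves no root above $1/2$. We derive both functions from the payoff table. Our $r$ equals the limit $t(z,a)$ computed in \cite[Appendix B]{NLM}.}
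\begin{equation}
\label{eq:r}
2r(a,z)=a+a\log\left(1-\frac1{1+2z}\right)+(1-a)\log\left(1-\frac1{(1+z)^2}\right).
\end{equation}
As a function of $z$, $r(a,z)$ increases continuously and strictly from $-\infty$ to $a/2$. For $0<a\le1$ it therefore has exactly one zero, denoted by $q(a)$. We set $q(0)=\infty$.

The \emph{approximate best response} of \cite{NLM} selects FDM when $y>q(a)x$. Although it is defined through a limit, it is exactly right outside a strip.

\begin{lemma}
\label{lem:strip}
For $0<a\le1$ and all $x,y>0$,
\begin{equation}
\label{eq:sandwich}
\frac{x}{x+2}\;r\left(a,\frac{y}{x+2}\right)\;\le\;e(x,y,a)\;\le\;r\left(a,\frac{y+2}{x}\right).
\end{equation}
Hence $\check S(x,y,a)$ is FS if $y-q(a)x\le-2$, and is FDM if $y-q(a)x>2q(a)$.
\end{lemma}
\noindent\emph{Proof:} see Appendix~\ref{app:strip}.

The lemma has a simple interpretation. The function $r$ describes a noiseless receiver, and the noise enters \eqref{eq:A} and \eqref{eq:B} only through the additive constant $2$. Counting this constant as extra interference can only move the decision toward FDM. Counting it as extra signal can only move the decision toward FS.

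\section{$\epsilon$-NE Points of the BIG}
\label{sec:ne}

\subsection{Derivation of the $\epsilon$-near NE Points}

Following \cite{NLM}, fix any solution $(\hat a_1,\hat a_2)\in[0,1]^2$ of
\begin{equation}
\label{eq:fixed}
\hat a_1=P\big(Z_1>q(\hat a_2)\big),\qquad \hat a_2=P\big(Z_2>q(\hat a_1)\big),
\end{equation}
and consider the profile
\begin{equation}
\label{eq:profile}
\hat S_1=\check S(x_1,y_1,\hat a_2),\qquad \hat S_2=\check S(x_2,y_2,\hat a_1).
\end{equation}
The system \eqref{eq:fixed} does not involve $\bar p$. Let $\epsilon^*(\bar p)$ be the least $\epsilon$ for which \eqref{eq:profile} is an $\epsilon$-near NE point.

\begin{theorem}
\label{thm:main}
Let the four gains be independent, positive and continuously distributed. If $\hat a_1\hat a_2=0$, then $\epsilon^*(\bar p)=0$. Otherwise, with $q_i=q(\hat a_j)$, we have for every $\bar p>0$
\begin{equation}
\label{eq:bound}
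\epsilon^*(\bar p)\le\max(\delta_1,\delta_2),\qquad
\delta_i=P\big(-2\eta<|H_{ij}|^2-q_i|H_{ii}|^2\le2q_i\eta\big).
\end{equation}
In both cases the following hold.
\begin{enumerate}
\item For every $\epsilon>0$ there is $\bar p_0$ such that \eqref{eq:profile} is an $\epsilon$-near NE point for all $\bar p>\bar p_0$.
\item Under Assumption~\ref{as:new}, for every $0<\nu<1$,
\begin{equation}
\label{eq:rate}
\epsilon^*(\bar p)=O\left(\frac{\sigma_N^2}{\bar p}+\sum_{i=1}^2F_{ii}(\tau)F_{ij}(\tau)\right),\qquad \tau=\frac{\sigma_N^2}{\bar p^{1-\nu}}.
\end{equation}
The sum can be omitted if both players satisfy condition (i).
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} see Appendix~\ref{app:main}.

Part 1 is the first assertion of \cite[Theorem 4]{NLM}. It holds because the strip of Lemma~\ref{lem:strip} has fixed width in the SNR--INR plane, and so shrinks to a line in the plane of the gains.

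\subsection{Limits on the Rate}

With $\tau$ as in \eqref{eq:rate}, put
\[
\Phi_\nu(\bar p)=\sum_{i=1}^2\sum_{k=1}^2F_{ii}(\tau)F_{ik}(\tau).
\]
The second assertion of \cite[Theorem 4]{NLM} is that Assumption~\ref{as:old} implies\footnote{The index $i$ is left free in \cite{NLM}. Summing over it gives the weakest reading, so the counterexamples apply to the other readings too.}
\begin{equation}
\label{eq:printed}
\epsilon^*(\bar p)=O\big(\sigma_N^2/\bar p^{2}+\Phi_\nu(\bar p)\big)\quad\text{for all }0<\nu<1.
\end{equation}
Under Assumption~\ref{as:new}, part 2 of Theorem~\ref{thm:main} gives
\begin{equation}
\label{eq:corrected}
\epsilon^*(\bar p)=O\big(\sigma_N^2/\bar p+\Phi_\nu(\bar p)\big)\quad\text{for all }0<\nu<1.
\end{equation}
The next proposition shows that both the exponent and the assumption had to change.

\begin{proposition}
\label{prop:false}
\begin{enumerate}
\item There are Rayleigh fading channels and a solution of \eqref{eq:fixed} for which $\liminf\bar p\,\epsilon^*(\bar p)>0$. For these, \eqref{eq:printed} fails at $\nu=1/4$.
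\item There are gains satisfying Assumption~\ref{as:old} and a solution of \eqref{eq:fixed} for which even \eqref{eq:corrected} fails at $\nu=1/4$. The densities can be taken bounded outside every neighborhood of $0$.
\end{enumerate}
\end{proposition}
\noindent\emph{Proof:} see Appendix~\ref{app:false}.

The order $\bar p^{-2}$ does have a valid counterpart, in which the worst case over observations is replaced by an average.

\begin{proposition}
\label{prop:mean}
In the setting of Theorem~\ref{thm:main}, let $f_{12}$ and $f_{21}$ be bounded and let the direct gains have finite means. Then the loss of player $i$ under \eqref{eq:profile}, averaged over $(X_i,Y_i)$, is $O(\bar p^{-2})$.
\end{proposition}
\noindent\emph{Proof:} see Appendix~\ref{app:mean}.

\section{The Bound in Common Channel Models}
\label{sec:fading}

In Rayleigh fading, $Y_i-q_iX_i$ is a difference of independent exponential variables. Its density is largest at $0$, where it equals $1/(\overline{INR}_i+q_i\overline{SNR}_i)$. Therefore
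\[
\delta_i\le\frac{2(1+q_i)}{\overline{INR}_i+q_i\overline{SNR}_i}\le\frac{2}{\min(\overline{SNR}_i,\overline{INR}_i)}.
\]
For example, if all four averages are at least $30$ dB, no deviation from \eqref{eq:profile} gains more than $0.002$ bits per channel use.

Rician gains also have bounded densities, so $\epsilon^*(\bar p)=O(1/\bar p)$. Nakagami gains satisfy condition (ii) of Assumption~\ref{as:new}, with $m_{ik}$ equal to the fading parameter. Thus \eqref{eq:rate} holds for all parameter values. Taking $\nu$ small gives $O(1/\bar p)$ whenever $m_{ii}+m_{ij}>1$ for both players.

\section{Conclusions}

The exact and approximate best responses of the BIG agree outside a strip of fixed width. For independent continuous gains, this fact and the affine form of the payoffs yield the $\epsilon$-near NE points of Noam, Leshem and Messer, with an explicit $\epsilon$ at every power. For bounded densities $\epsilon$ is $O(1/\bar p)$, and a Rayleigh example shows that this order cannot be improved in general.

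\appendices

\section{Proof of Lemma \ref{lem:loss}}
\label{app:loss}

The loss is zero unless exactly one of $e(x,y,a)$ and $e(x,y,b)$ is positive. In that case it equals
\[
|e(x,y,b)|\le|e(x,y,b)-e(x,y,a)|=\tfrac12|A+B|\,|a-b|,
\]
and \eqref{eq:half} gives $A>0$ and $y>x/2$. By \eqref{eq:A}, $A<1$. Since $x/(x+y+2)<2/3$, \eqref{eq:B} gives $0<B<\log(9/5)<1$. Hence $\frac12|A+B|<1$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:strip}}
\label{app:strip}

For the upper bound put $z=(y+2)/x$. Then
\[
\frac{x}{x+2}<1,\qquad \frac{x}{x+2y+2}>\frac1{1+2z},\qquad \frac{x}{x+y+2}=\frac1{1+z}.
\]
So each of the three terms of $2e(x,y,a)$ is at most the corresponding term of \eqref{eq:r}.

For the lower bound put $s=x/(x+2)$ and $w=y/(x+2)$. For $0\le t\le1$ let
\[
g(t)=a\log(1+t)+a\log\left(1-\frac{t}{1+2w}\right)+(1-a)\log\left(1-\frac{t^2}{(1+w)^2}\right).
\]
Each logarithm has a positive concave argument, so $g$ is concave. Since $g(0)=0$,
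\[
2e(x,y,a)=g(s)\ge s\,g(1)=2s\,r(a,w).
\]

Finally, $y-q(a)x\le-2$ means $z\le q(a)$, and then $e\le r(a,z)\le0$. Likewise $y-q(a)x>2q(a)$ means $w>q(a)$, and then $e\ge s\,r(a,w)>0$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

If one of $\hat a_1,\hat a_2$ is zero, then \eqref{eq:fixed} makes both zero. Since $e(x,y,0)<0$, both players always use FS and neither has any loss. Assume from now on that both are positive.

Let $W_i=|H_{ij}|^2-q_i|H_{ii}|^2=\eta(Y_i-q_iX_i)$, and let $b_i=P(\hat S_i=\mathrm{FDM})$. By \eqref{eq:fixed}, $\hat a_i=P(W_i>0)$. By Lemma~\ref{lem:strip}, the events $\{\hat S_i=\mathrm{FDM}\}$ and $\{W_i>0\}$ coincide outside $\{-2\eta<W_i\le2q_i\eta\}$. Therefore
\begin{equation}
\label{eq:b}
|b_i-\hat a_i|\le\delta_i.
\end{equation}
By Lemma~\ref{lem:loss}, the loss of player $j$ is at most $\delta_i$. This proves \eqref{eq:bound}.

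\emph{Part 1.} As $\eta\to0$, $\delta_i$ decreases to $P(W_i=0)$. This probability is zero, because $|H_{ij}|^2$ has no atoms and is independent of $|H_{ii}|^2$.

\emph{Part 2.} The density of $W_i$ is the convolution of the densities of $|H_{ij}|^2$ and $-q_i|H_{ii}|^2$, and $\delta_i$ is its integral over an interval of length $2(1+q_i)\eta$. Under (i) the convolution is bounded, so $\delta_i=O(\eta)$.

Under (ii) we may assume $m_{i1},m_{i2}\le1$, since otherwise (i) holds. We use Young's inequality \cite[Proposition 8.9]{Folland} in the form
\[
\|f*g\|_{1/(1-\gamma_1-\gamma_2)}\le\|f\|_{1/(1-\gamma_1)}\,\|g\|_{1/(1-\gamma_2)}\qquad(\gamma_1,\gamma_2\ge0,\ \gamma_1+\gamma_2\le1),
\]
where $1/0=\infty$. Put $m=m_{i1}+m_{i2}$ and $\gamma=\min\{1,(1-\nu/2)m\}$, and take $\gamma_k=\gamma m_{ik}/m$. Since $\gamma_k<m_{ik}$, condition (ii) gives $f_{ik}\in L^{1/(1-\gamma_k)}$. So the density of $W_i$ is in $L^{1/(1-\gamma)}$, and H\"older's inequality gives $\delta_i=O(\eta^\gamma)$. Integrating (ii) gives $F_{ii}(\tau)F_{ij}(\tau)=\eta^{(1-\nu)m+o(1)}$. Hence $\eta^\gamma\le\eta+F_{ii}(\tau)F_{ij}(\tau)$ for small $\eta$, which proves \eqref{eq:rate}. \hfill$\Box$

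\section{Proof of Proposition \ref{prop:false}}
\label{app:false}

Let $\alpha=\log(9/8)/\log(9/5)\in(0,1)$. Substitution in \eqref{eq:r} shows that $q(\alpha)=2$ and $q(1/2)=1$. In both examples
\[
|H_{11}|^2=U,\qquad |H_{12}|^2=2U',
\]
where $U,U'$ are independent with a common density to be chosen. The gains $|H_{22}|^2$ and $|H_{21}|^2$ are exponential with means $1-\alpha$ and $\alpha$. Then $P(Z_1>2)=1/2$ and $P(Z_2>1)=\alpha$, so $(\hat a_1,\hat a_2)=(1/2,\alpha)$ solves \eqref{eq:fixed}. We first show that, for an absolute constant $c\in(0,1)$,
\begin{equation}
\label{eq:lower}
\epsilon^*(\bar p)\ge\log(16/15)\;P\big(U\ge\eta,\ 0<U'-U\le c\eta\big).
\end{equation}
Note from \eqref{eq:e}--\eqref{eq:B} that $e$ is strictly increasing in $y$.

Consider player 1. With $v=x^2/(8x^2+12x+4)\in(0,1/8)$, the same formulas give
\[
2e(x,2x,\alpha)=\psi(v):=-\alpha\log(1-3v)-(1-\alpha)\log(1+v).
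\]
The function $\psi$ is strictly convex and vanishes at $0$ and $1/8$, so it is negative between them. Thus player 1 uses FS whenever $y\le2x$.

If $x\ge1$, then $v\ge1/24$ and $1/8-v\ge1/(16x)$. Convexity gives $\psi(v)\le12\,\psi(1/24)\,(1/8-v)$, and so $e(x,2x,\alpha)\le-2c/x$ for some $c\in(0,1)$. Moreover, for $y\ge2x$,
\[
\frac{\partial e}{\partial y}=\frac1{\ln2}\left[\frac{\alpha x}{(2y+2)(x+2y+2)}+\frac{(1-\alpha)x^2}{(y+2)(x+y+2)(2x+y+2)}\right]\le\frac1x.
\]
Hence player 1 also uses FS when $x\ge1$ and $0<y-2x\le2c$. The probability $b_1$ that player 1 uses FDM therefore satisfies
\[
\tfrac12-b_1\ge P\big(U\ge\eta,\ 0<U'-U\le c\eta\big).
\]

Now consider player 2. We have $e(1,1,a)=(a-\frac12)\log(16/15)$. So player 2, who responds to $\hat a_1=1/2$, uses FDM at $(1,y)$ for every $y>1$. The loss there is at least $-e(1,y,b_1)$, which tends to $(\frac12-b_1)\log(16/15)$ as $y\downarrow1$. This proves \eqref{eq:lower}.

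\emph{Part 1.} Let $U$ be exponential with mean $1$, so that all four channels are Rayleigh. The probability in \eqref{eq:lower} equals $\frac12\exp(-2\eta)(1-\exp(-c\eta))$, which is asymptotic to $c\eta/2$. On the other hand, every $F_{ik}(\tau)$ is $O(\tau)$, so the bound in \eqref{eq:printed} is $O(\bar p^{-3/2})$ at $\nu=1/4$.

\emph{Part 2.} Let $h_1=1/8$, $h_{n+1}=h_n^3$ and $K=1/\sum_nh_n$. The intervals $I_n=[h_n,h_n+h_n^3]$ are disjoint. Give $U$ the density that equals $Kh_n^{-2}$ on $I_n$ and zero elsewhere, so that $P(U\in I_n)=Kh_n$. This density has bounded support and is bounded outside every neighborhood of $0$. In particular Assumption~\ref{as:old} holds.

Let $\bar p$ run through the values for which $\eta=h_n^3$. Given $U,U'\in I_n$, the two variables are independent and uniform on an interval of length $\eta$, and $U\ge\eta$. So the probability in \eqref{eq:lower} is at least
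\[
(Kh_n)^2\,(c-c^2/2)=K^2(c-c^2/2)\,\eta^{2/3}.
\]
At $\nu=1/4$, $\tau$ is a constant multiple of $h_n^{9/4}$, which is below $h_n$ for large $n$. Thus $F_{11}(\tau)\le K\sum_{l>n}h_l=O(\eta)$. The terms of $\Phi_{1/4}$ with $i=2$ are $O(\eta^{3/2})$. Along this sequence the bound in \eqref{eq:corrected} is therefore $O(\eta)$, while $\epsilon^*(\bar p)/\eta\to\infty$. \hfill$\Box$

\section{Proof of Proposition \ref{prop:mean}}
\label{app:mean}

We may assume $\hat a_1\hat a_2>0$. Since $f_{ji}$ is bounded, \eqref{eq:b} gives $b_j=\hat a_j+O(\eta)$. By Lemma~\ref{lem:loss}, the loss of player $i$ is uniformly $O(\eta)$. It remains to show that the loss is nonzero with probability $O(\eta)$.

Let $q_-\le q_+$ be the numbers $q(\hat a_j)$ and $q(b_j)$ in increasing order. Since $\partial r/\partial z>0$, the implicit function theorem shows that $q$ is continuously differentiable on $(0,1]$, so $q_+-q_-=O(\eta)$. A nonzero loss requires the best responses to $\hat a_j$ and $b_j$ to differ. By Lemma~\ref{lem:strip} this forces
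\[
q_-X_i-2<Y_i\le q_+(X_i+2).
\]
Given $|H_{ii}|^2=h$, this confines $|H_{ij}|^2$ to an interval of length $(q_+-q_-)h+2(1+q_+)\eta$. Since $f_{ij}$ is bounded and $|H_{ii}|^2$ has finite mean, the event has probability $O(\eta)$. \hfill$\Box$

\begin{thebibliography}{9}

\bibitem{EPT}
R.~Etkin, A.~Parekh, and D.~Tse, ``Spectrum sharing for unlicensed bands,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~25, no.~3, 2007.

\bibitem{AJG}
S.~Adlakha, R.~Johari, and A.~Goldsmith, ``Competition in wireless systems via Bayesian interference games,'' arXiv:0709.0516, 2007.

\bibitem{NLM}
Y.~Noam, A.~Leshem, and H.~Messer, ``Competitive spectrum management with incomplete information,'' arXiv:1002.3931, 2010. Journal version in \emph{IEEE Trans. Signal Process.}, 2010.

\bibitem{Rayleigh}
Y.~Noam, A.~Leshem, and H.~Messer, ``A Rayleigh fading interference game with incomplete information,'' conference paper.

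\bibitem{Robust}
Y.~Noam, A.~Leshem, and H.~Messer, ``Robust spectrum management with incomplete information,'' conference paper, 2014.

\bibitem{Folland}
G.~B.~Folland, \emph{Real Analysis: Modern Techniques and Their Applications}, 2nd~ed. Wiley, 1999.

\end{thebibliography}

\end{document}
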